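\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\title{Worst-case complexity of outer approximation algorithms\\ for convex vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

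\begin{abstract}
We study the total number of scalarizations that outer approximation algorithms solve on a convex vector optimization problem with $q$ objectives and tolerance $\epsilon$. The norm minimization-based algorithm is known to stop after $\mathcal{O}(\epsilon^{-(q-1)/2})$ iterations, which is optimal. We prove that its worst-case number of scalarizations is $\epsilon^{-\Theta(q^2)}$. For every $q\geq 5$, we construct one problem on which, for all small $\epsilon$, the last outer approximation has at least $\epsilon^{-(q-2)^2/8}$ vertices. The bound holds for every vertex selection rule, every $\ell_p$-norm with $p>1$ and every choice of Pascoletti--Serafini directions. The dual algorithm obeys the same bound on a companion problem. The variants that cut off all violated vertices in each iteration behave much worse: for every $q\geq 4$ and $\alpha<\log_2\lfloor q/2\rfloor$, there is a problem on which they solve at least $\exp(\epsilon^{-\alpha})$ scalarizations.
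\end{abstract}

\section{Introduction}

In vector optimization, several objectives are minimized at once, and outcomes are compared through an ordering cone. For a convex vector optimization problem (CVOP), the attainable trade-offs are described by the \emph{upper image}, a closed convex set in the objective space $\R^q$. Solving the problem amounts to approximating this set within a tolerance $\epsilon$.

The standard methods descend from Benson's algorithm for linear problems \cite{benson}. They maintain a polyhedron that contains the upper image and solve a scalar convex program, a \emph{scalarization}, at its vertices. A vertex that is too far from the upper image is removed by a supporting halfspace. The algorithms in \cite{dlsw,ess,keskin,lru} use the Pascoletti--Serafini scalarization, those in \cite{auu22,auu} minimize a norm, and the dual algorithm in \cite{lru} uses weighted sums.

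The complexity of these methods has been measured in iterations. Ararat, Ulus and Umer \cite{auu} proved that, under the Euclidean norm, the error of their algorithm after $k$ iterations is $\mathcal{O}(k^{2/(1-q)})$. Hence $\mathcal{O}(\epsilon^{-(q-1)/2})$ iterations suffice, and this order is best possible. Alshahrani extended the rate to $\ell_p$-norms with $1<p<\infty$ \cite{alsh1} and to a variant that adds several cuts per iteration \cite{alsh2}.

An iteration, however, solves one scalarization for each new vertex. In the experiments of \cite{alsh2}, the scalarizations take over 99\% of the running time. If the number of vertices were proportional to the number of cuts, then the known rates would also describe the total work. The upper bound theorem \cite{mcmullen} allows about $k^{q/2}$ vertices after $k$ cuts, which only gives $\epsilon^{-\mathcal{O}(q^2)}$. One might expect this bound to be far too pessimistic, since the cuts of a single-cut algorithm are well separated. Indeed, the same bound for the classical approximating polytopes of \cite{bi,dudley} is called very weak in \cite{afm}. Moreover, every convex body has an $\epsilon$-approximation with $\mathcal{O}(\epsilon^{-(q-1)/2})$ faces in total \cite{aafm}, and $\mathcal{O}(\epsilon^{-(q-1)/2})$ projections fixed in advance suffice to find some $\epsilon$-approximation \cite{bi,dudley,kamenev}.

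In this paper, we show that the quadratic exponent does occur. Let
\begin{equation}\label{eq:E}
E(q):=1+\frac12\Big\lfloor\frac{(q-2)^2}{4}\Big\rfloor .
\end{equation}
For each $q\geq5$, we construct a fixed problem on which the algorithms that add one cut per iteration end with at least $\epsilon^{-E(q)+o(1)}$ vertices (Theorem~\ref{thm:single}). No rule for selecting vertices, directions or optimal solutions avoids this. The exponent exceeds that of the iteration count for $q\geq6$. For $q\geq 11$, it also exceeds the exponent $q-1$ of a plain grid of mesh $\epsilon$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
number of objectives $q$ & 6 & 8 & 10 & 12 & 20\\
\midrule
exponent of the iteration bound, $(q-1)/2$ & 2.5 & 3.5 & 4.5 & 5.5 & 9.5\\
exponent of the lower bound on scalarizations, $E(q)$ & 3 & 5.5 & 9 & 13.5 & 41.5\\
\bottomrule
\end{tabular}
\end{center}
This determines the worst-case exponent of the algorithm in \cite{auu} up to a factor $2+o(1)$ (Corollary~\ref{cor:exponent}).

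We then consider the variants that add the cuts of all violated vertices before the vertices are recomputed. These include the algorithms of \cite{lru} without the optional break. We prove that they admit no bound polynomial in $1/\epsilon$, even for four objectives: they can solve $\exp(\epsilon^{-\alpha})$ scalarizations for every $\alpha<\log_2\lfloor q/2\rfloor$ (Theorem~\ref{thm:batch}).

We know of no earlier lower bound above $\epsilon^{-(q-1)/2}$ for any of these algorithms. The closest results concern other settings. Avis, Bremner and Seidel \cite{abs} showed that exact incremental vertex enumeration can produce very large intermediate polyhedra. Erickson \cite{erickson} constructed well-spaced point sets in $\R^3$ with large Delaunay triangulations. Our constructions borrow several known ideas. The first adds two coordinates at a time on separated scales, in the manner of Klee--Minty cubes and deformed products \cite{az,km}. The second uses cyclic polytopes \cite[Chapter~0]{ziegler}, together with geometrically decreasing slopes like those that slow down the biobjective chord algorithm in \cite{ddy}. The main difficulty is that the algorithm chooses its own cuts and sees the problem only at accuracy $\epsilon$, whereas the many vertices come from features far smaller than $\epsilon$.

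Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:alg} describes the algorithms and records the upper bound. Section~\ref{sec:class} introduces a class of problems on which the primal and dual algorithms can be analyzed together. The two lower bounds are proved in Sections~\ref{sec:single} and~\ref{sec:batch}. Section~\ref{sec:concl} discusses their scope and some open problems.

\section{Preliminaries and problem definition}\label{sec:prelim}

Let $e^1,\dots,e^q$ be the unit vectors of $\R^q$ and $e:=(1,\dots,1)\T$. Inequalities between vectors are componentwise, so $y>0$ means that every entry of $y$ is positive. We write $\norm{\cdot}_p$ for the $\ell_p$-norm and $\norm{\cdot}:=\norm{\cdot}_2$. By the upper bound theorem \cite{mcmullen}, a polytope of fixed dimension $r$ with $k$ facets has $\mathcal{O}(k^{\lfloor r/2\rfloor})$ vertices.

\begin{problem}\label{prob}
Let $C\subseteq\R^q$ be a solid pointed polyhedral cone, $\cX$ a compact convex set with nonempty interior, and $\Gamma\colon\cX\to\R^q$ a continuous $C$-convex function. The CVOP is to minimize $\Gamma(x)$ with respect to the order induced by $C$ over $x\in\cX$. Its upper image is $\cP:=\Gamma(\cX)+C$.
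\end{problem}

All our lower bounds use $C=\R^q_+$ and $\Gamma(x)=x$. We therefore assume $C=\R^q_+$ except in Proposition~\ref{prop:upper} and Corollary~\ref{cor:exponent}. As in \cite{auu,lru}, scalarizations and vertices are computed exactly.

\section{The algorithms}\label{sec:alg}

A \emph{primal algorithm} starts from the outer approximation $\{y\mid y_l\geq\min_{x\in\cX}\Gamma_l(x),\ l=1,\dots,q\}$. At a vertex $v$ of the current approximation, it solves one of the problems
\begin{align}
&\text{minimize } \norm{z}_p \text{ subject to } v+z\in\cP,\tag{NM}\\
&\text{minimize } \mu \text{ subject to } z=\mu d,\ v+z\in\cP.\tag{PS}
\end{align}
In (NM), $p\in(1,\infty]$. In (PS), the direction $d>0$ may change from one vertex to the next, and any $p\in[1,\infty]$ may be used to measure $z$. Let $z^v$ be the solution found. The vertex is \emph{violated} if $\norm{z^v}_p>\epsilon$. For $v\notin\cP$, the Lagrange dual provides a halfspace $\{y\mid w\T y\geq w\T y^v\}$ that supports $\cP$ at $y^v:=v+z^v$. We call it the \emph{cut} of $v$. For (NM), the dual norm of $w$ is $1$ and $w\T z^v=\norm{z^v}_p$. See \cite[Section~4]{auu22} and \cite[Proposition~4.7]{lru}.

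The \emph{dual algorithm} stores a finite set $B\subseteq\Gamma(\cX)$, which initially consists of one minimizer of $e\T y$ over $\Gamma(\cX)$. Its outer approximation is the hypograph of $h_B(w):=\min_{y\in B}w\T y$ over the simplex $\{w\geq0\mid e\T w=1\}$. At a vertex $(w,h_B(w))$, it computes a minimizer $x^w$ of $w\T\Gamma(x)$ over $\cX$. The vertex is \emph{violated} if $h_B(w)-w\T\Gamma(x^w)>\epsilon$, and its \emph{cut} adds $\Gamma(x^w)$ to $B$.

\begin{definition}
A \emph{single-cut} algorithm adds, in each iteration, the cut of one violated vertex, selected by an arbitrary rule. A \emph{batch} algorithm scalarizes all vertices of the current approximation and then adds the cuts of all violated ones. Both stop when all current vertices have been scalarized and none is violated.
\end{definition}

Algorithm~1 of \cite{auu22} is a single-cut algorithm with (NM). The primal algorithm of \cite{lru} uses (PS) with a fixed direction, after a rescaling of $\epsilon$. It is single-cut with the optional break and batch without it. The dual algorithm above is that of \cite{lru} with direction parameter $e$. Algorithm~1 of \cite{auu} is single-cut with (NM), selects a farthest vertex, and works with $\cP\cap S$ for a halfspace $S$ that contains $\Gamma(\cX)$ in its interior. This halfspace has no effect on our examples; see Remark~\ref{rem:slice}.

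The following upper bound combines the packing argument of \cite[Section~7]{auu} with the upper bound theorem.

\begin{proposition}\label{prop:upper}
On every instance of Problem~\ref{prob}, Algorithm~1 of \cite{auu} with the Euclidean norm solves $\mathcal{O}(\epsilon^{-(q^2-1)/4})$ scalarizations.
\end{proposition}

\begin{proof}
Let the $k$th cut have unit normal $w^k$ and contact point $y^k$. It removes the vertex $y^k-\mu_kw^k$, where $\mu_k>\epsilon$. For $l<k$, this vertex and $y^k$ both satisfy cut $l$, so $(w^l)\T(y^k-y^l)\geq\epsilon\max\{0,(w^l)\T w^k\}$. Also $(w^k)\T(y^l-y^k)\geq0$. Hence
\[
\norm{(y^k-w^k)-(y^l-w^l)}^2\geq\norm{w^k-w^l}^2+2\epsilon\max\{0,(w^l)\T w^k\}\geq\min\{1,\epsilon\}.
\]
The points $y^k-w^k$ lie on the boundary of a fixed convex body, namely the sum of $\cP\cap S$ and the unit ball. So there are $K=\mathcal{O}(\epsilon^{-(q-1)/2})$ cuts. The vertices created by cut $k$ are vertices of a polytope of dimension at most $q-1$ with $\mathcal{O}(k)$ facets. Each vertex is scalarized once, so the total is $\mathcal{O}(K^{1+\lfloor(q-1)/2\rfloor})$.
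\end{proof}

\section{A class of problems}\label{sec:class}

For a nonempty compact set $A\subseteq[\frac12,4]^q$, define
\[
h(y):=\min_{a\in A}a\T y,\qquad \cP_A:=\{y\geq0\mid h(y)\geq1\}.
\]
The function $h$ is concave and positively homogeneous, and
\begin{equation}\label{eq:h}
\tfrac12\norm{z}_1\leq h(y+z)-h(y)\leq4\norm{z}_1\qquad(y,z\geq0).
\end{equation}
We associate two problems with $A$, both with $\Gamma(x)=x$ and $C=\R^q_+$:
\[
(\mathrm P_A):\ \ \cX=\cP_A\cap[0,4]^q,\qquad\qquad(\mathrm Q_A):\ \ \cX=\conv(A\cup[5,6]^q).
\]
Since $2e^l\in\cP_A$ for all $l$, the upper image of $(\mathrm P_A)$ is $\cP_A$ and its initial outer approximation is $\R^q_+$. The cube in $(\mathrm Q_A)$ only provides interior points; all weighted sums are minimized in $\conv A$. The two upper images form a blocking pair in the sense of Fulkerson \cite{fulkerson}.

By an algorithm \emph{applied to $A$}, we mean a primal algorithm applied to $(\mathrm P_A)$ or the dual algorithm applied to $(\mathrm Q_A)$. For a finite set $B\subseteq\conv A$, let
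\[
O(B):=\{y\geq0\mid a\T y\geq1\text{ for all }a\in B\}\supseteq\cP_A .
\]
If $B\neq\emptyset$, every vertex $v$ of $O(B)$ satisfies $h_B(v)=1$, so $\frac14\leq\norm{v}_1\leq2$. The vertices of $O(B)$ correspond bijectively to those of the hypograph of $h_B$ through $w=v/\norm{v}_1$. Indeed, both represent the extreme rays of the cone $\{(y,s)\mid y\geq0,\ s\leq h_B(y)\}$ with $y\neq0$. We may thus identify the outer approximation of the dual algorithm with $O(B)$.

\begin{lemma}\label{lem:common}
Consider an algorithm applied to $A$ with $\epsilon<1/(4q)$. Each outer approximation is $O(B)$ for a finite set $B\subseteq\conv A$. Every violated vertex lies outside $\cP_A$. For each vertex $v\notin\cP_A$, there are a point $y^v\geq v$ and a vector $a^v\in\conv A$ with $h(y^v)=(a^v)\T y^v=1$ such that the cut of $v$ adds $a^v$ to $B$. Moreover, the following statements hold:
\begin{enumerate}[(a)]
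\item $\norm{y^v}_1\leq2$ and $\norm{y^v-v}_1\leq2(1-h(v))$.
\item If $v$ is violated, then $a\T y^v\geq1+\epsilon/4$ for all $a\in B$.
\item If $1-h(v)>4q\epsilon$, then $v$ is violated.
\item At termination, $h_B(y)\leq h(y)+16q\epsilon\norm{y}_1$ for all $y\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first a primal algorithm. We claim that $z^v>0$, which is clear for (PS). For (NM), we have $w\geq0$ and $w\T y^v>w\T v\geq0$. As $2e^l\in\cP_A$ for all $l$, it follows that $w>0$. Equality in H\"older's inequality then makes $z^v$ a positive multiple of $(w_l^{1/(p-1)})_{l}$, where the exponent is $0$ if $p=\infty$.

Thus $y^v>0$, so $h(y^v)=1$ and no constraint $y_l\geq0$ is active at $y^v$. The normal of the cut is therefore a positive multiple of a supergradient $a^v$ of $h$ at $y^v$. Such a supergradient is a convex combination of vectors $a\in A$ with $a\T y^v=1$. Part (b) follows from $a\T y^v\geq a\T v+\frac12\norm{z^v}_1$, and (c) from $1-h(v)\leq4\norm{z^v}_1\leq4q\norm{z^v}_p$.

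For the dual algorithm, set $y^v:=v/h(v)$ and let $a^v$ be the minimizer found. The vertex is violated if and only if $1-h(v)>\epsilon\norm{v}_1$. This gives (c). It also gives (b), since $a\T y^v\geq1/h(v)\geq2-h(v)$.

In both cases, (a) follows from \eqref{eq:h}. At termination, (c) shows that $B\neq\emptyset$ and that $h\geq1-4q\epsilon$ at all vertices of $O(B)$. By concavity and monotonicity, this inequality holds on all of $O(B)$. Applying it to $y/h_B(y)$ and using $h_B(y)\leq4\norm{y}_1$ gives (d).
\end{proof}

From now on, we also call $a^v$ the cut and $y^v$ its \emph{contact point}. The initial point of the dual algorithm counts as a first cut, with contact point $e/h(e)$.

\begin{remark}\label{rem:slice}
On $(\mathrm P_A)$, the halfspace used in \cite{auu} is $S=\{y\mid e\T y\leq\gamma\}$ with $\gamma>4q$. The vertices of $O(B)\cap S$ are those of $O(B)$ together with the points $\gamma e^l\in\cP_A$. By Lemma~\ref{lem:common}(a), the constraint $v+z\in S$ is inactive in the scalarization of every vertex $v\notin\cP_A$. Hence Algorithm~1 of \cite{auu} makes the same cuts as a single-cut algorithm in our sense.
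\end{remark}

\section{A lower bound for single-cut algorithms}\label{sec:single}

In this section, we prove the following theorem, where $E(q)$ is given by \eqref{eq:E}.

\begin{theorem}\label{thm:single}
For every $q\geq5$, there are a compact set $A\subseteq[\frac12,4]^q$ and constants $c,\epsilon_0>0$ with the following property. If $0<\epsilon<\epsilon_0$ and a single-cut algorithm applied to $A$ terminates, then its last outer approximation has at least
\[
c\,\epsilon^{-E(q)}\big(\log(1/\epsilon)\big)^{1-q}
\]
vertices. In particular, the algorithm solves at least this many scalarizations.
\end{theorem}

The set $A$ consists of about $q/2$ groups of small patches of paraboloids. The curvature forces the algorithm to make a cut close to every patch of radius about $\sqrt\epsilon$. Each patch also carries a tiny label in two further coordinates. We first show that most of these cuts lie exactly in their patches, and so inherit the labels. We then show that the labels produce a vertex for a constant fraction of all ways of choosing one patch from each group.

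Let $J:=\lfloor(q-3)/2\rfloor$. For $j\in\{1,\dots,J+1\}$, set $m_j:=2\min\{j,J\}$ and $r_j:=q-1-m_j$. The sequence $(r_j)$ is $q-3,q-5,\dots,2,2$ for odd $q$ and $q-3,q-5,\dots,3,3$ for even $q$. Hence
\begin{equation}\label{eq:sum}
r_1+\dots+r_{J+1}=2E(q).
\end{equation}
We use the constants
\[
\beta:=\frac1{32q^3},\qquad\kappa:=\frac1{48q^2},\qquad\Lambda:=\frac6\kappa,
\]
and a constant $\eta\in(0,\frac12]$ that depends only on $q$ and is fixed in Lemma~\ref{lem:most}. Define the $r_j$-dimensional box
\[
U_j:=\big\{u\in\R^{q-1}\ \big|\ u_l=0\ (l\leq m_j),\ \ 0\leq u_l\leq\beta\ (m_j<l\leq q-2),\ \ 0\leq u_{q-1}-j/q\leq\beta\big\}.
\]
We have $\norm{u}_1\leq1$ on each box, and different boxes are at distance at least $1/(2q)$.

For $n\geq1$, let $\delta_n:=2^{-n}$ and $U_{j,n}:=\{u\in U_j\mid\beta/(n+1)\leq u_{q-1}-j/q\leq\beta/n\}$. A \emph{patch} of group $j$ and level $n$ is a closed Euclidean ball of radius $\delta_n$ in the linear span of $U_j$ such that its center lies in $4q\delta_n\mathbb{Z}^{q-1}$ and the concentric ball of radius $2\delta_n$ lies in $U_{j,n}$. The centers of these patches form a box in an $r_j$-dimensional grid. As $n\to\infty$, the number of centers along each side tends to infinity, and their total number has order $\delta_n^{-r_j}n^{-2}$.

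List the patches of group $j$ as $D_{j,1},D_{j,2},\dots$ in order of nondecreasing level. Let $\cU$ be the closure of the union of all patches. If $j\leq J$ and $D_{j,i}$ has level $n$, give each $u\in D_{j,i}$ the \emph{label}
\[
t(u):=\eta\,\delta_n^2\,\Lambda^{-i}.
\]
Set $t(u):=0$ at all other points of $\cU$. Two patches of the same group $j\leq J$ have labels that differ by a factor of at least $\Lambda$. The factor is exactly $\Lambda$ for consecutive patches of the same level. For $u\in\cU\cap U_j$, define
\[
a(u):=\big(\underbrace{1,\dots,1}_{m_j-2},\ 1+t(u)^2,\ 1-t(u),\ 4-2u_{m_j+1},\ \dots,\ 4-2u_{q-1},\ 2+\norm{u}^2\big)\T .
\]
This map is continuous on $\cU$, so $A:=\{a(u)\mid u\in\cU\}$ is a compact subset of $[\frac12,4]^q$. Finally, let $\nu(u):=(u_1,\dots,u_{q-1},1)\T$. Note that $\nu(u)\geq0$ and $\norm{\nu(u)}_1\leq2$.

\begin{lemma}\label{lem:sep}
Let $u,u'\in\cU$.
\begin{enumerate}[(a)]
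\item $\frac12\norm{u-u'}^2\leq\nu(u)\T(a(u')-a(u))\leq\norm{u-u'}^2$. In particular, $h(\nu(u))=\nu(u)\T a(u)$.
\item If $u$ and $u'$ do not lie in a common patch, then $\max\{t(u),t(u')\}\leq\eta\norm{u-u'}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar a(u):=(4-2u_1,\dots,4-2u_{q-1},2+\norm u^2)\T$. Then $\nu(u)\T(\bar a(u')-\bar a(u))=\norm{u-u'}^2$. For $u\in U_j$, the vector $\bar a(u)-a(u)$ has entries in $[0,4]$ and is supported on the first $m_j\leq q-3$ coordinates, where $\nu(u)$ vanishes. Hence
\[
\nu(u)\T(a(u')-a(u))=\norm{u-u'}^2-\nu(u)\T(\bar a(u')-a(u')).
\]
The subtracted term is zero if $u'\in U_j$. Otherwise, it lies between $0$ and $4q\beta=1/(8q^2)\leq\frac12\norm{u-u'}^2$. This proves (a). Part (b) holds because a patch of level $n$ has distance at least $\delta_n$ from the rest of $\cU$, and its label is at most $\eta\delta_n^2$.
\end{proof}

Fix a terminating run with cuts $a^1,a^2,\dots$ and contact points $y^1,y^2,\dots$, and let $O$ be its last outer approximation. For each cut, fix a representation
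\[
a^k=\sum_{u\in\cU}p_k(u)\,a(u),
\]
where $p_k$ is a probability distribution with finite support. Since $(a^k)\T y^k=h(y^k)$, every $u$ in the support of $p_k$ minimizes $a(\cdot)\T y^k$ over $\cU$. Choose $n$ so that $\delta:=\delta_n$ satisfies
\begin{equation}\label{eq:delta}
256q\epsilon\leq\delta^2<1024q\epsilon.
\end{equation}

\begin{lemma}\label{lem:near}
For each patch $D$ of level $n$, with group $j$ and center $\bar u$, there are an index $k=k(D)$ and a point $u_D\in D$ with the following properties:
\begin{enumerate}[(a)]
\item $\sum_up_k(u)\norm{u-\bar u}^2\leq\delta^2/4$. Moreover, different patches have different indices.
\item $y^k=y^k_q\,\nu(u_D)+\hat y$, where $\hat y\geq0$ is supported on the first $m_j$ coordinates and $\norm{\hat y}_1\leq2$.
\item If $y^k_q>8\eta$, then $a^k=a(u_D)$.
\item $\abs{a^k_l-1}\leq4q^2\delta^2$ for all $l\leq m_j$.
\end{enumerate}
\end{lemma}

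\begin{proof}
By Lemma~\ref{lem:common}(d) at $y=\nu(\bar u)$, some cut satisfies $\nu(\bar u)\T(a^k-a(\bar u))\leq32q\epsilon$. Lemma~\ref{lem:sep}(a) and \eqref{eq:delta} give the inequality in (a). By Markov's inequality, $p_k$ assigns mass at least $3/4$ to the relative interior of $D$. So $k$ determines $D$. Let $u_D$ be a point of this relative interior with $p_k(u_D)>0$.

The label is constant on $D$. Up to an additive constant, $a(u)\T y^k$ therefore equals $y^k_q\norm u^2-2\sum_{m_j<l<q}u_ly^k_l$ for $u\in D$. Its gradient vanishes at the minimizer $u_D$, which gives (b).

Let $u\in\cU\setminus\{u_D\}$ and $l\leq m_j$. If $u\in D$, then $a_l(u)=a_l(u_D)$. Otherwise, Lemma~\ref{lem:sep}(b) gives $a_l(u)-a_l(u_D)\geq-t(u)-t(u_D)\geq-2\eta\norm{u-u_D}^2$. By (b) and Lemma~\ref{lem:sep}(a),
\[
(a(u)-a(u_D))\T y^k\geq\big(\tfrac12y^k_q-4\eta\big)\norm{u-u_D}^2 .
\]
If $y^k_q>8\eta$, then $u_D$ is the only minimizer, so $p_k(u_D)=1$. This proves (c).

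For $l\leq m_j$, the number $\abs{a_l(u)-1}$ is at most $\delta^2$ on $D$, at most $\norm{u-\bar u}^2$ on the rest of $\cU\cap U_j$, and at most $3\leq12q^2\norm{u-\bar u}^2$ on $\cU\setminus U_j$. Averaging with respect to $p_k$ and using (a) gives (d).
\end{proof}

\begin{definition}
A patch $D$ of level $n$ is \emph{exact} if $a^{k(D)}=a(u_D)$. For $j\leq J$, the patch $D_{j,i}$ is \emph{regular} if $D_{j,i-1}$, $D_{j,i}$ and $D_{j,i+1}$ are exact patches of level $n$. A patch $D$ of group $J+1$ is \emph{regular} if $D$ and all its translates $D\pm4q\delta e^l$, $2J<l<q$, are exact patches of level $n$.
\end{definition}

\begin{lemma}\label{lem:most}
The constant $\eta$ can be chosen, depending only on $q$, so that for all small $\epsilon$ at least half of the patches of level $n$ in each group are regular.
\end{lemma}

\begin{proof}
Let $H\geq1$. Let $D,D'$ be patches of group $j$ and level $n$ that are not exact and whose centers are within distance $H\delta$. Suppose that $k:=k(D)<k':=k(D')$, and write $y^{k'}=y^{k'}_q\nu(u')+\hat y$ with $u':=u_{D'}$. By Lemma~\ref{lem:near}(c), $y^{k'}_q\leq8\eta$. By Lemmas~\ref{lem:sep}(a) and~\ref{lem:near}(a),
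\[
\nu(u')\T(a^k-a^{k'})\leq\nu(u')\T(a^k-a(u'))\leq\sum_up_k(u)\norm{u-u'}^2\leq3(H+1)^2\delta^2 .
\]
Cut $k$ was present when cut $k'$ was made. So Lemma~\ref{lem:common}(b) gives
\[
\frac\epsilon4\leq(a^k-a^{k'})\T y^{k'}\leq24\eta(H+1)^2\delta^2+2\max_{l\leq m_j}\abs{a^k_l-a^{k'}_l}.
\]
By \eqref{eq:delta}, there is $\eta_0(q,H)>0$ such that the first term on the right is at most $\epsilon/8$ whenever $\eta\leq\eta_0(q,H)$. In that case, the maximum is at least $\epsilon/16$. On the other hand, Lemma~\ref{lem:near}(d) places the first $m_j$ coordinates of all these cuts in one cube of side $8192q^3\epsilon$. Hence any family of such patches whose centers have diameter at most $H\delta$ has at most $C_1$ members, where the integer $C_1$ depends on $q$ but not on $H$.

Now set $M:=20qC_1$, $H:=4q^2M$ and $\eta:=\min\{\frac12,\eta_0(q,H)\}$. Suppose that group $j$ has $N$ patches of level $n$. For large $n$, their centers can be split into at most $2N/M$ blocks with at most $M$ grid points along each side. Each block has diameter at most $H\delta$, so at most $N/(10q)$ patches are not exact. Each of these prevents at most $7$ patches from being regular. The patches that lack a required neighbor of level $n$ form a fraction that tends to $0$. The lemma follows.
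\end{proof}

Next, fix a regular patch $D^\circ$ of group $J+1$. Let $u^\circ:=u_{D^\circ}$, $a^\circ:=a(u^\circ)$ and
\[
F:=\{y\in O\mid(a^\circ)\T y=1\}.
\]
Since $a^\circ>0$ is a cut, $F$ is a bounded face of $O$. For $0\leq j\leq J$, let $T_j(y):=\sum_{l>2j}y_l$. Then $\frac14\leq T_0\leq2$ on $F$. For $1\leq j\leq J$ and $u\in\cU\cap U_j$, we have
\begin{equation}\label{eq:slack}
(a(u)-a^\circ)\T y=t(u)^2y_{2j-1}-t(u)\,y_{2j}+G_u(y),\qquad G_u(y):=\sum_{l>2j}(a_l(u)-a^\circ_l)\,y_l .
\end{equation}
For an exact patch $D$, write $s_D(y):=(a(u_D)-a^\circ)\T y$. This is the slack of a cut on $F$, so $s_D\geq0$ on $F$.

\begin{lemma}\label{lem:face}
For all small $\epsilon$, the following statements hold:
\begin{enumerate}[(a)]
\item Every $y\in F$ satisfies
\begin{equation}\label{eq:cone}
\abs{y_l-y_qu^\circ_l}\leq7q\delta\,y_q\qquad(2J<l<q).
\end{equation}
\item If $y\geq0$ satisfies \eqref{eq:cone}, then $T_J(y)\leq3y_q$. Moreover, $\kappa T_j(y)\leq G_u(y)\leq3T_j(y)$ for all $1\leq j\leq J$ and $u\in\cU\cap U_j$.
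\item Let $D$ be a regular patch of group $j\leq J$ with label $t$. If $y\in F$ and $s_D(y)\leq t^2T_{j-1}(y)/8$, then
\[
\Lambda^{-2}\,t^2\,T_{j-1}(y)\leq T_j(y)\leq\Lambda^2\,t^2\,T_{j-1}(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define $g\in\R^{q-1}$ by $g_l:=y_l-y_qu^\circ_l$ for $l>2J$ and $g_l:=0$ otherwise. Choose $l>2J$ and a sign such that $\pm g_l=\norm g_\infty$. Let $D:=D^\circ\pm4q\delta e^l$. Then $u_D-u^\circ$ is within distance $2\delta$ of $\pm4q\delta e^l$, and
\[
0\leq s_D(y)=y_q\norm{u_D-u^\circ}^2-2(u_D-u^\circ)\T g\leq25q^2\delta^2y_q-4q\delta\norm g_\infty .
\]

(b) We have $T_J(y)\leq(2+7q^2\delta)y_q\leq3y_q$. All coefficients of $G_u$ are at most $3$, and those with $2j<l\leq2J$ are at least $1$. By Lemma~\ref{lem:sep}(a), the terms with $l>2J$ add up to
\[
y_q\,\nu(u^\circ)\T(a(u)-a^\circ)+\sum_{2J<l<q}(a_l(u)-a^\circ_l)g_l\geq\Big(\frac1{8q^2}-14q^2\delta\Big)y_q\geq\frac{y_q}{16q^2}\geq\kappa T_J(y).
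\]

(c) Put $X:=t^2y_{2j-1}$, $Y:=ty_{2j}$, $T:=T_j(y)$ and $s:=s_D(y)$. By \eqref{eq:slack} and (b),
\[
X+\kappa T-s\leq Y\leq X+3T .
\]
The two neighbors of $D$ are exact and have labels $\Lambda t$ and $t/\Lambda$. Their slacks are nonnegative, so
\[
\Lambda Y\leq\Lambda^2X+3T,\qquad Y\leq X/\Lambda+3\Lambda T .
\]
The first of these inequalities and $\Lambda\kappa=6$ give $3T\leq\Lambda^2X+\Lambda s\leq(\Lambda^2+\Lambda)t^2T_{j-1}(y)$. This proves the upper bound. The second gives $X\leq6\Lambda T+2s$. Hence
\[
t^2T_{j-1}(y)=X+tY+t^2T\leq2X+4T\leq16\Lambda T+\tfrac12t^2T_{j-1}(y).
\]
Since $\Lambda\geq32$, the lower bound follows.
\end{proof}

\begin{lemma}\label{lem:vertex}
Let $D_1,\dots,D_J$ be regular patches of groups $1,\dots,J$ with labels $t_1,\dots,t_J$. For all small $\epsilon$, the face $F$ has a vertex $v$ with $v_q>0$ and
\begin{equation}\label{eq:code}
\Lambda^{-2}t_j^2\leq T_j(v)/T_{j-1}(v)\leq\Lambda^2t_j^2\qquad(1\leq j\leq J).
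\end{equation}
\end{lemma}

\begin{proof}
We first construct a point $y^*\in\cP_A$ at which the $J$ chosen cuts are almost active. Set $y^*_l:=\nu_l(u^\circ)$ for $l>2J$. Then \eqref{eq:cone} holds. For $j=J,J-1,\dots,1$, set
\[
G_j^*:=\min_{u\in D_j}G_u(y^*),\qquad y^*_{2j-1}:=G_j^*/t_j^2,\qquad y^*_{2j}:=2G_j^*/t_j .
\]
Here $G_j^*$ depends only on coordinates that are already defined, and it is positive by Lemma~\ref{lem:face}(b). For $u\in\cU\cap U_j$ and $\lambda:=t(u)/t_j$, equation \eqref{eq:slack} becomes
\[
(a(u)-a^\circ)\T y^*=(\lambda^2-2\lambda)G^*_j+G_u(y^*).
\]
If $u\in D_j$, then $\lambda=1$ and this expression is nonnegative. It is also nonnegative if $\lambda\geq\Lambda$. In the remaining case $\lambda\leq1/\Lambda$, it is at least $(\kappa-6/\Lambda)T_j(y^*)=0$. For $u\in\cU\cap U_{J+1}$, we have $(a(u)-a^\circ)\T y^*=(a(u)-a^\circ)\T\nu(u^\circ)\geq0$. Thus $h(y^*)=(a^\circ)\T y^*$. Rescale $y^*$, together with the numbers $G_j^*$, so that this value is $1$. Then $y^*\in\cP_A\subseteq O$, and so $y^*\in F$.

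Let $\Pi_0:=1$ and $\Pi_j:=t_1^2\cdots t_j^2$. From $\kappa T_j(y^*)\leq G_j^*=t_j^2y^*_{2j-1}\leq t_j^2T_{j-1}(y^*)$, we get $T_j(y^*)\leq2\kappa^{-j}\Pi_j$. Each entry of $a(u)$ varies by at most $4\delta$ on $D_j$, so
\[
s_{D_j}(y^*)=G_{u_{D_j}}(y^*)-G^*_j\leq4\delta T_j(y^*)\leq8\kappa^{-J}\delta\,\Pi_j .
\]
Let $v$ be a vertex of $F$ that minimizes the linear function $\sum_{j=1}^Js_{D_j}/\Pi_j$. All summands are nonnegative on $F$. Comparison with $y^*$ therefore gives, for small $\epsilon$,
\[
s_{D_j}(v)\leq8J\kappa^{-J}\delta\,\Pi_j\leq\Lambda^{-2J}\Pi_j/32 .
\]
We now show by induction that $T_j(v)\geq\Lambda^{-2j}\Pi_j/4$. This holds for $j=0$. If it holds for $j-1$, then $s_{D_j}(v)\leq t_j^2T_{j-1}(v)/8$. Lemma~\ref{lem:face}(c) then yields \eqref{eq:code} for $j$, and hence the induction step. Finally, $3v_q\geq T_J(v)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
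All smallness conditions on $\epsilon$ above depend only on $q$. Lemma~\ref{lem:vertex} assigns a vertex $v$ of $O$ to every tuple $(D_1,\dots,D_J,D^\circ)$ of regular patches. Given $v$, the bounds \eqref{eq:code} leave at most three choices for each $D_j$. Since $v_q>0$, the bounds \eqref{eq:cone} locate each of the $r_{J+1}\leq3$ free coordinates of the center of $D^\circ$ within $8q\delta$. This leaves at most $5^3$ choices for $D^\circ$. Hence each vertex is assigned to at most $5^3\,3^J$ tuples.

By Lemma~\ref{lem:most} and \eqref{eq:sum}, the number of tuples is at least a constant multiple of
\[
\prod_{j=1}^{J+1}\delta^{-r_j}n^{-2}=\delta^{-2E(q)}\,n^{-2(J+1)} .
\]
The theorem follows from \eqref{eq:delta} and $2(J+1)\leq q-1$.
\end{proof}

Together with Proposition~\ref{prop:upper} and Remark~\ref{rem:slice}, the theorem gives the order of the worst-case exponent.

\begin{corollary}\label{cor:exponent}
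Let $N(\epsilon)$ be the number of scalarizations solved by Algorithm~1 of \cite{auu} with the Euclidean norm. Let $\chi(q)$ be the supremum of $\limsup_{\epsilon\to0}\log N(\epsilon)/\log(1/\epsilon)$ over all instances of Problem~\ref{prob} with $q\geq5$ objectives. Then
\[
\frac{(q-2)^2}{8}<E(q)\leq\chi(q)\leq\frac{q^2-1}{4}.
\]
\end{corollary}

\section{An exponential lower bound for batch algorithms}\label{sec:batch}

The cuts made in one iteration of a batch algorithm need not be separated from each other, so the packing argument no longer limits their number. We show that the number of vertices can be raised, up to a constant factor, to the power $\lfloor q/2\rfloor$ in each of about $\log_2(1/\epsilon)$ iterations.

\begin{theorem}\label{thm:batch}
Let $q\geq4$ and $0<\alpha<\log_2\lfloor q/2\rfloor$. Consider the primal batch algorithm with (NM) for a fixed $p\in(1,\infty]$, the primal batch algorithm with (PS) for a fixed direction $d>0$, or the dual batch algorithm. There is a compact set $A\subseteq[\frac12,4]^q$ such that, for all small $\epsilon$, every run of this algorithm applied to $A$ solves at least $\exp(\epsilon^{-\alpha})$ scalarizations.
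\end{theorem}

For $a\in[\frac12,4]^q$ and a vertex $v$ with $a\T v<1$, define a direction $d(v,a)$ as follows. It is $(a_l^{1/(p-1)})_l$ for (NM), it is $d$ for (PS), and it is $v$ for the dual algorithm. Let $\pi(v,a)$ be the point at which the ray from $v$ in this direction meets the hyperplane $\{y\mid a\T y=1\}$. The map $\pi$ is continuous in $a$, and
\begin{equation}\label{eq:pi}
\pi(v,a)\geq v,\qquad\norm{\pi(v,a)-v}_1\leq2(1-a\T v).
\end{equation}

\begin{lemma}\label{lem:force}
Let $a\in A$ and $a\T v<1$. If $(a')\T\pi(v,a)>1$ for all $a'\in A\setminus\{a\}$, then the cut of $v$ is $a$.
\end{lemma}

\begin{proof}
We have $\pi(v,a)\in\cP_A\subseteq\{y\mid a\T y\geq1\}$. The point $\pi(v,a)$ is the first point of this halfspace on the ray. For (NM), it is also the unique point of the halfspace nearest to $v$. Hence $y^v=\pi(v,a)$. By Lemma~\ref{lem:common}, the cut is a convex combination of the elements of $A$ that are active at $y^v$, and $a$ is the only such element.
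\end{proof}

We first construct a sequence of halfspaces that the algorithm finds at the rate of one per iteration. We then replace each of them by many nearby halfspaces. Let $m:=\lfloor q/2\rfloor$ and choose $\theta\in(\frac12,1)$ with
\begin{equation}\label{eq:theta}
\log m/\log(2/\theta)>\alpha .
\end{equation}
For nonzero $y\geq0$, let $\tau(y):=y_q/\norm y_1$. Since $\tau(v+z)$ is a weighted mean of $\tau(v)$ and $\tau(z)$, we have
\begin{equation}\label{eq:tau}
\abs{\tau(v+z)-\tau(v)}\leq\norm z_1\qquad(v,z\geq0,\ \norm v_1\geq1).
\end{equation}
Let $y^0:=\pi(0,e)$ for a primal algorithm and $y^0:=e/q$ for the dual algorithm. For $j\geq0$, set
\[
\tau_j:=\tfrac12\tau(y^0)(1-\theta^j),\qquad g_j:=\tau_{j+1}-\tau_j,\qquad s:=\frac{1-\theta}{16},\qquad\rho_j:=4sg_j .
\]
Then $\rho_j\leq g_j/8$ and $\tau_{j+1}-g_{j+1}=\tau_j+4\rho_j$. For $j\geq1$, set
\[
b^j:=e+s2^{-j}(e^q-\tau_je),\qquad\zeta_j:=s2^{-j-1}\rho_j .
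\]
A vector $a$ has \emph{type} $j\geq1$ if $\norm{a-b^j}_\infty\leq\zeta_j$. The only vector of type $0$ is $e$.

\begin{lemma}\label{lem:types}
Let $y\geq0$ be nonzero, $\tau:=\tau(y)$ and $i,j\geq0$. Let $a$ have type $j+1$ and $a'$ have type $i$.
\begin{enumerate}[(a)]
\item Let $i\geq1$. If $\tau>\tau_i+\rho_i/2$, then $(a')\T y>e\T y$. If $\tau<\tau_i-\rho_i/2$, then $(a')\T y<e\T y$.
\item If $\tau\leq\tau_j+2\rho_j$ and $i>j+1$, then $(a')\T y>a\T y$.
\item If $\abs{\tau-\tau_j}\leq2\rho_j$ and $i\leq j$, then $(a'-a)\T y\geq s2^{-j-2}g_j\norm y_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\norm y_1=1$. For $i\geq1$, the number $(a')\T y$ is within $\zeta_i$ of $1-f_i$, where $f_i:=s2^{-i}(\tau_i-\tau)$. This gives (a). Note that
\[
f_i-f_{i+1}=s2^{-i-1}(\tau_i-g_i-\tau)\qquad(i\geq1),
\]
and that $\tau_i-g_i$ increases with $i$. In case (b), we get $f_{j+1}-f_i\geq f_{j+1}-f_{j+2}\geq s2^{-j-1}\rho_j>\zeta_{j+1}+\zeta_i$.

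In case (c), we have $f_{j+1}\geq s2^{-j-1}(g_j-2\rho_j)$. If $j\geq1$, the same lower bound holds for $f_{j+1}-f_j$. In either comparison, the perturbations contribute at most $\frac32s2^{-j-1}\rho_j$. As $\rho_j\leq g_j/8$, this proves (c) for $i=0$ and $i=j$. For $0<i<j$, we have $\tau\geq\tau_i+g_i-2\rho_i>\tau_i+\rho_i/2$, so (a) reduces the claim to the case $i=0$.
\end{proof}

We will take $A=\bigcup_{j\geq0}A_j$, where $A_j$ is a nonempty finite set of vectors of type $j$. Any such union lies in $[\frac12,4]^q$, and it is compact because it accumulates only at $e\in A_0$. Let $O_j:=O(A_0\cup\dots\cup A_j)$, and let $V_j$ be the set of vertices $v$ of $O_j$ with $\abs{\tau(v)-\tau_j}\leq\rho_j$.

\begin{lemma}\label{lem:clock}
For every choice of the sets $A_i$ and every $j\geq0$, the following statements hold:
\begin{enumerate}[(a)]
\item $V_j$ contains $q-1$ vertices that have at most two nonzero entries each.
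\item The cut of every vertex $v\notin\cP_A$ of $O_j$ lies in $\conv(A_0\cup\dots\cup A_{j+1})$.
\item If $v\in V_j$ and $a$ has type $j+1$, then $1-a\T v\geq s2^{-j-2}g_j$ and $\abs{\tau(\pi(v,a))-\tau_j}\leq2\rho_j$. Moreover, $(a')\T\pi(v,a)>1$ for every $a'$ of a type other than $j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, the vertices in (a) are $e^1,\dots,e^{q-1}$. For $j\geq1$ and $l<q$, the part of the segment $[e^q,e^l]$ that lies in $O_j$ is an edge of $O_j$. By Lemma~\ref{lem:types}(a), it joins $e^q$ to a vertex $v$ with $\abs{\tau(v)-\tau_j}\leq\rho_j/2$. This proves (a).

Every vertex $v$ of $O_j$ has $1\leq\norm v_1\leq2$. We have $b^1\geq e-\frac12sg_0e$, and $b^{j+1}=\frac12(e+b^j)-s2^{-j-1}g_je$ for $j\geq1$. Since $v$ satisfies constraints of types $0$ and $j$, it follows that
\begin{equation}\label{eq:viol}
1-a\T v\leq s2^{-j}(g_j+\rho_j)\leq2sg_j=\rho_j/2\qquad\text{for every $a$ of type $j+1$}.
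\end{equation}

If $\tau(v)>\tau_j+\rho_j/2$, then no constraint of type $1,\dots,j$ is active at $v$, by Lemma~\ref{lem:types}(a). In that case $v=e^q\in\cP_A$. So a vertex $v\notin\cP_A$ has $\tau(v)\leq\tau_j+\rho_j/2$. Lemma~\ref{lem:types}(b) and \eqref{eq:viol} then give $1-h(v)\leq\rho_j/2$. By Lemma~\ref{lem:common}(a) and \eqref{eq:tau}, $\tau(y^v)\leq\tau_j+2\rho_j$. By Lemma~\ref{lem:types}(b) again, no element of $A_i$ with $i>j+1$ is active at $y^v$. This proves (b).

At $v\in V_j$, some constraint of type at most $j$ is active, so the first inequality in (c) follows from Lemma~\ref{lem:types}(c). The second follows from \eqref{eq:pi}, \eqref{eq:tau} and \eqref{eq:viol}. The last claim is Lemma~\ref{lem:types}(b) and (c) at the point $\pi(v,a)$.
\end{proof}

The next lemma gives each vertex in $V_j$ a cut of its own. A little further along the coordinate $\tau$, these cuts meet like the facets of the dual of a cyclic polytope.

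\begin{lemma}\label{lem:power}
Let $A_0,\dots,A_j$ be given and let $N:=\abs{V_j}$. There is a set $A_{j+1}=\{a_v\mid v\in V_j\}$ of vectors of type $j+1$ such that
\begin{equation}\label{eq:own}
a_{v'}\T\,\pi(v,a_v)>1\qquad\text{for all distinct }v,v'\in V_j,
\end{equation}
and $\abs{V_{j+1}}\geq\max\big\{N+1,\binom{N-m}{m}\big\}$.
\end{lemma}

\begin{proof}
Let $\bar y^v:=\pi(v,b^{j+1})$ for $v\in V_j$. These points are distinct. Indeed, two vertices of $O_j$ can neither differ by a positive vector, which covers the primal case, nor be proportional, which covers the dual case. As the points $\bar y^v$ lie on a hyperplane that misses the origin, no two of them are proportional. Define
\[
\tau^*:=\tau_{j+1}-\tfrac34\rho_{j+1},\qquad\omega(y):=\tau^*e\T y-y_q .
\]
By Lemma~\ref{lem:clock}(c), $\omega(\bar y^v)>0$. Hence the differences $\bar y^v/\omega(\bar y^v)-\bar y^{v'}/\omega(\bar y^{v'})$ with $v\neq v'$ are nonzero.

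Let $r\in\{3,2m\}$, and let $L$ be the span of the last $r$ unit vectors. Choose $y^\circ\in L$ with $r$ positive entries and $\omega(y^\circ)=0$, parallel to none of the above differences. This is possible because $r-1\geq2$. Next, choose a linear functional $\sigma$ on $\R^q$ with $\sigma(y^\circ)=0$ that vanishes on none of the differences and is not a multiple of $\omega$ on $L$. Among the functionals vanishing at $y^\circ$, these conditions exclude only finitely many proper subspaces. The numbers
\[
t_v:=\sigma(\bar y^v)/\omega(\bar y^v),\qquad v\in V_j,
\]
are then distinct. Choose linear functionals $\lambda_3,\dots,\lambda_r$ on $\R^q$ such that $(\sigma,\omega,\lambda_3,\dots,\lambda_r)$ is a coordinate system on $L$ in which $y^\circ=(0,\dots,0,1)$. For $\xi>0$ and $t\in\R$, let
\[
\ell_t:=t^2\omega-2t\sigma+\xi\sum_{i=3}^rt^i\lambda_i .
\]
For $\xi=0$, the function $t\mapsto\ell_t(\bar y^v)$ has the unique minimizer $t_v$. So, for all small $\xi$,
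\begin{equation}\label{eq:strict}
\ell_{t_{v'}}(\bar y^v)>\ell_{t_v}(\bar y^v)\qquad(v'\neq v).
\end{equation}

Let $\mathcal Q$ be the set of monic polynomials of degree $r$ that have $r$ distinct roots among the numbers $t_v$ and are nonnegative at every $t_v$. For $Q(t)=\sum_{i=0}^rc_it^i$ in $\mathcal Q$, define $y^Q\in L$ by
\[
-2\sigma(y^Q)=\xi c_1,\qquad\omega(y^Q)=\xi c_2,\qquad\lambda_i(y^Q)=c_i\quad(3\leq i\leq r).
\]
Then
\begin{equation}\label{eq:poly}
\ell_t(y^Q)=\xi\,(Q(t)-c_0).
\end{equation}

We fix the parameters in three steps. First, multiply $\sigma$ by a small positive constant. This makes all $t_v$, and hence all coefficients $c_i$ with $i<r$, as small as we wish. Second, take $\xi$ small. These two steps ensure that \eqref{eq:strict} holds and that every $y^Q$ is so close to $y^\circ$ that it has $r$ positive entries and satisfies
\begin{equation}\label{eq:window}
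\tau_{j+1}-\rho_{j+1}<\tau(y^Q)<\tau_{j+1}-\rho_{j+1}/2 .
\end{equation}
Third, identify functionals with vectors and set $a_v:=b^{j+1}+\mu\ell_{t_v}$ for a small $\mu>0$. Then $a_v$ has type $j+1$. As $\pi(v,a_v)\to\bar y^v$ for $\mu\to0$, the inequalities \eqref{eq:strict} imply \eqref{eq:own} for small $\mu$.

By \eqref{eq:poly}, the minimum of $a_v\T y^Q$ over $v\in V_j$ is attained exactly when $t_v$ is a root of $Q$. Let $v^Q$ be the multiple of $y^Q$ for which this minimum is $1$. By \eqref{eq:window} and Lemma~\ref{lem:types}(a), $v^Q$ satisfies all constraints of types $0,\dots,j$. So $v^Q\in O_{j+1}$.

The $r$ active vectors $a_v$ are linearly independent as functionals on $L$. To see this, suppose that $\sum\gamma_va_v$ vanishes on $L$. Evaluation at $v^Q$ gives $\sum\gamma_v=0$. Then $\sum\gamma_v\ell_{t_v}$ vanishes on $L$, so $\sum\gamma_vt_v^i=0$ for $0\leq i\leq r$. Since the $t_v$ are distinct, all $\gamma_v$ are zero. Thus $v^Q$ is a vertex of the face $O_{j+1}\cap L$, and $v^Q\in V_{j+1}$ by \eqref{eq:window}.

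Different polynomials give different active sets and hence different vertices. These vertices have at least three nonzero entries, so Lemma~\ref{lem:clock}(a) gives $\abs{V_{j+1}}\geq\abs{\mathcal Q}+q-1$. For $r=3$, we may take as roots the smallest $t_v$ and any two consecutive larger ones, so $\abs{\mathcal Q}\geq N-2$. For $r=2m$, we may take any $m$ disjoint pairs of consecutive $t_v$, so $\abs{\mathcal Q}\geq\binom{N-m}m$. We use the value of $r$ that gives the larger bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $A_0:=\{e\}$, construct $A_1,A_2,\dots$ by Lemma~\ref{lem:power}, and let $A$ be the union of these sets. By Lemma~\ref{lem:types}(a), $e$ is the unique minimizer of $a\T y^0$ over $A$. So the first cut is $e$; for a primal algorithm, this follows from Lemma~\ref{lem:force} at the vertex $0$. Every run therefore reaches $O_0$.

Let $R$ be the least $j$ with $s2^{-j-2}g_j\leq4q\epsilon$. Since $g_j=g_0\theta^j$,
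\[
R=\frac{\log(1/\epsilon)}{\log(2/\theta)}+\mathcal O(1).
\]
Suppose that a run has reached $O_j$ with $j<R$. By Lemmas~\ref{lem:clock}(c) and~\ref{lem:common}(c), every $v\in V_j$ is violated. By Lemma~\ref{lem:clock}(c), \eqref{eq:own} and Lemma~\ref{lem:force}, its cut is $a_v$. By Lemma~\ref{lem:clock}(b), all other cuts of this iteration are valid on $O_{j+1}$. Hence the next approximation is exactly $O_{j+1}$. It follows that every run reaches $O_R$ and scalarizes all its vertices.

Let $N_j:=\abs{V_j}$ and $M_j:=N_j/(2m)^2$. By Lemma~\ref{lem:power}, $N_j$ increases strictly, so $M_{j_0}\geq3$ for some $j_0$. For $j\geq j_0$, we have $N_{j+1}\geq\binom{N_j-m}m\geq(N_j/(2m))^m$. As $m\geq2$, this gives $M_{j+1}\geq M_j^m$. Thus $N_R\geq\exp(m^{R-j_0})$, which exceeds $\exp(\epsilon^{-\alpha})$ for small $\epsilon$ by \eqref{eq:theta}.
\end{proof}

\begin{remark}
The upper image in Theorem~\ref{thm:batch} can be made very easy to approximate. In Lemma~\ref{lem:power}, take $\mu$ so small that $A_j$ has diameter at most $2^{-(\abs{A_1}+\dots+\abs{A_j})}$. Given $\epsilon$, keep $e$, keep every set $A_j$ for which this bound exceeds $\epsilon$, and keep one element of every other $A_j$ with $2^{-j}>\epsilon$. These $\mathcal O(\log(1/\epsilon))$ supporting halfspaces approximate $\cP_A$ within $\mathcal O(\epsilon)$.
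\end{remark}

\section{Conclusion}\label{sec:concl}

An optimal number of iterations does not imply an optimal amount of work. The norm minimization-based algorithm needs $\mathcal O(\epsilon^{-(q-1)/2})$ iterations but $\epsilon^{-\Theta(q^2)}$ scalarizations in the worst case. The lower bound is unaffected by vertex selection, by the choice of directions and by passing to the dual algorithm. Adding all available cuts in each iteration can make the work exponential in a power of $1/\epsilon$ from four objectives on.

These are worst-case results in exact arithmetic, the model in which the convergence rates were proved. Our examples have infinitely many constraints, and most of the vertices lie extremely close to each other. A single-cut variant that skips vertices already known to be within tolerance can save scalarizations, although its last polyhedron is still subject to Theorem~\ref{thm:single}. Algorithms that round or relax their cuts are not covered, and neither is norm minimization with the $\ell_1$-norm.

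We have not determined the leading constant of $\chi(q)$, which lies between $1/8$ and $1/4$. We expect $1/8$ to be correct. Our results also leave open whether a single-cut algorithm can end with substantially more than $\epsilon^{-(q-1)/2}$ vertices for $q\in\{4,5\}$.

\end{document}
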